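\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Act}{\mathsf{Act}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Learn}{\mathsf{Learn}}
\newcommand{\dia}[1]{\langle #1\rangle}

\begin{document}
\title{The Cost of Observing the Kantorovich Bisimilarity Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests, modal formulae and the Kantorovich metric all characterise
probabilistic bisimilarity. We determine how far they agree
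quantitatively, for finite reactive processes over a fixed finite
alphabet and a fixed discount $\lambda<1$. A tester may copy the process
and press its buttons, but cannot see its states.

The supremum of the distances between processes that $N$ presses cannot
tell apart is $\Theta(\lambda^{\log^*N})$. The same holds for formulae of
length $N$, even with fixed points and arbitrary real probabilities. So in
the worst case, observing a distance $\varepsilon$ costs a tower of
exponentials of height $\log_{1/\lambda}(1/\varepsilon)\pm O(1)$.

For processes with at most $n$ states we give an algorithm that learns a
black box up to distance $\varepsilon$ with
$n^2(1/\varepsilon)^{O(\log\log n)}$ presses. The double logarithm cannot
be removed. At $\varepsilon=1/n$, learning a process, estimating the
distance between two, and merely telling two known processes apart each
take $n^{(1+o(1))\log_{1/\lambda}\log n}$ presses in the worst case.
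\end{abstract}

\section{Introduction}
Larsen and Skou \cite{LS91} introduced probabilistic bisimilarity together
with an operational justification. An experimenter who can press the
buttons of a machine and copy its current state can detect any failure of
bisimilarity, with any desired confidence. Other descriptions of the same
equivalence have since been found. Deng and Du \cite{DD11} organise three
of them around one lifting operation: a modal logic with a probabilistic
choice modality, a pseudometric obtained by iterating the Kantorovich
lifting, and an algorithm that explores the state space on the fly.

These descriptions agree on which processes are equal. A metric, however,
is meant to say how different two processes are, and one expects a large
distance to be easy to observe. If two processes are at distance
$\varepsilon$, how long is the shortest formula that separates them? How
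many experiments are needed? Can the distance be measured when the
processes are black boxes?

We answer these questions for the \emph{reactive} processes of Larsen and
Skou, which have at most one transition per state and action. We fix a
finite alphabet and a discount $\lambda<1$, and put
$k=\log_{1/\lambda}(1/\varepsilon)$. Up to an additive constant, this is
the number of steps that matter at accuracy $\varepsilon$.
\begin{enumerate}
\item With no bound on the number of states, the cost is non-elementary.
There are processes at distance $\Omega(\lambda^{\log^*N})$ on which every
experiment with $N$ presses has exactly the same distribution of outcomes,
and which satisfy the same formulae of length $N$ in both logics of
\cite{DD11} (Theorem~\ref{t:towerlow}). This is optimal up to a constant
factor, for tests and for formulae (Theorem~\ref{t:towerup}). In the
undiscounted metric of \cite{DD11} the same processes are at distance at
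least $2/3$, although they stop after $\log^*N+O(1)$ steps.

\item With at most $n$ states, the cost is still not polynomial in $n$ and
$1/\varepsilon$. If $k/\log^*n\to\infty$ and $k\le\sqrt n/2$, then telling
apart two \emph{known} processes at distance at least $\varepsilon$ takes
\[
(\log n)^{(1+o(1))k}=(1/\varepsilon)^{(1+o(1))\log_{1/\lambda}\log n}
\]
presses in the worst case (Theorem~\ref{t:main}).

\item At the price of a further factor $n^2$, an \emph{unknown} process
with at most $n$ states can be learnt up to distance $\varepsilon$
(Theorem~\ref{t:learn}). No assumption is made on its probabilities or on
the separation between its states. For $\log^*n+O(1)\le k\le\sqrt n/2$,
learning and distance estimation both cost
$\big(n(\log n)^k\big)^{\Theta(1)}$ presses (Theorem~\ref{t:main}).
\end{enumerate}
All lower bounds use acyclic processes with a single action. Their
distributions have supports of unbounded size.

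\paragraph{Related work}
The closest earlier results are the testing theorem of \cite{LS91}, which
assumes that all probabilities are multiples of a fixed number, and its
extension to labelled Markov processes by van Breugel, Mislove, Ouaknine
and Worrell \cite{BMOW05}. They show that a separating test exists. We know
of no earlier matching bounds on its size in terms of the distance. The
metric goes back to Desharnais et al.\ \cite{DGJP04} and van Breugel and
Worrell \cite{BW05}. Algorithms for it usually read the transition table
\cite{CBW12,BBL21} or sample visible states \cite{FCPP06}. Estimation of
other distances, based on traces or tests, is studied in
\cite{DHKP16,DLZ13}. Distinguishing formulae and other witnesses are
constructed from a given system in \cite{WMS22,Tur25,For26}, and
exponential lower bounds in the number of states are known for ordinary
modal logic \cite{FG10}. Our bounds on formulae are in terms of the
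distance alone.

Several ingredients are borrowed. Iterated Kantorovich metrics are central
to Vershik's theory of filtrations \cite{Ver17}. It is known that one
lifting exponentiates covering numbers \cite{Klo12}, and that empirical
measures converge slowly after two liftings \cite{CL24}. Hiding a
difference by matching moments is a standard statistical method; see e.g.\
\cite{TKV17}. Our lower bound for $n$ states iterates the ramp version
\cite{BM84} of Shamir's secret sharing \cite{Sha79}. The algorithm uses
minimum distance estimation \cite{Yat85} and the multilevel Monte Carlo
method \cite{Gil08}, which Syed and Wang \cite{SW23} applied to nested
expectations of fixed depth. Here both depth and dimension grow, and the
issue is their joint effect.

\paragraph{Outline of the paper}
Section~\ref{s:lift} recalls the distance, and Section~\ref{s:obs} defines
tests and formulae. Section~\ref{s:metric} estimates the size of the space
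of behaviours. Section~\ref{s:logic} derives the non-elementary bounds.
Sections~\ref{s:test} and~\ref{s:algo} give the lower and upper bounds for
$n$ states. Section~\ref{s:concl} concludes.

\section{Lifting metrics}\label{s:lift}
We begin with notation. Logarithms are binary unless a base is shown. Let
$\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$, and let $\log^*N$ be the least $j$
with $\tow(j)\ge N$. Distributions have finite support, and $\Delta(f)$ is
the expectation of $f$ under $\Delta$.

\begin{definition}\label{d:kant}
Let $m$ be a pseudometric bounded by $1$ on a finite set $X$. Its
\emph{Kantorovich lifting} is the pseudometric on distributions given by
\[
\widehat m(\Delta,\Theta)=\min_w\sum_{x,y}w(x,y)\,m(x,y)
=\max_f\big(\Delta(f)-\Theta(f)\big).
\]
Here $w$ ranges over couplings, that is, distributions with marginals
$\Delta$ and $\Theta$, and $f$ over non-expansive maps from $(X,m)$ to
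$[0,1]$.
\end{definition}
The two expressions agree by linear programming duality
\cite[Section~3.1]{DD11}.

\begin{proposition}\label{p:basic}
\begin{enumerate}
\item If $X$ is partitioned into classes $C$ of diameter at most $\rho$,
then $\widehat m(\Delta,\Theta)\le\rho+\sum_C|\Delta(C)-\Theta(C)|$. In
particular $\widehat m(\Delta,\Theta)\le\|\Delta-\Theta\|_1$.
\item If $\Delta$ is supported on at most $n$ points and $\Delta_L$ is the
empirical distribution of $L$ independent samples, then
$\E\|\Delta-\Delta_L\|_1\le\sqrt{n/L}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (1), couple mass $\min(\Delta(C),\Theta(C))$ inside each class and the
rest arbitrarily. For (2), sum the bounds
$\E|\Delta(x)-\Delta_L(x)|\le\sqrt{\Delta(x)/L}$ and apply Cauchy--Schwarz.
\end{proof}

Fix a set $\Act$ of $A\ge1$ actions.
\begin{definition}
A \emph{reactive system} is a finite set $S$ of states with at most one
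transition $x\xrightarrow{a}\Delta$ for each $x\in S$ and $a\in\Act$, where
$\Delta$ is a distribution over $S$. Put $P_a(x)=\Delta$ if this transition
exists. Otherwise $P_a(x)$ is the point distribution on a symbol
$\bot\notin S$, which stands for refusal.
\end{definition}
A \emph{process} is a state of such a system. It is an \emph{$n$-state
process} if at most $n$ states are reachable from it. Its \emph{height} is
the supremum of the lengths of the paths from it. A system or process is
\emph{plain} if it is acyclic and uses only one fixed action, which we then
omit from transitions. Processes from different systems are compared in
the disjoint union.

\begin{definition}
Let $0<\lambda\le1$. For a pseudometric $m\le1$ on $S$, let $m^\lambda$ be
the pseudometric on $S\cup\{\bot\}$ that equals $\lambda m$ on $S$ and puts
$\bot$ at distance $1$ from every state. Set
\[
F(m)(x,y)=\max_{a\in\Act}\widehat{m^\lambda}\big(P_a(x),P_a(y)\big),
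\qquad d_0=0,\qquad d_{j+1}=F(d_j).
\]
The \emph{bisimilarity distance} is the increasing limit $d=\lim_jd_j$.
\end{definition}
We have $d=F(d)$, and $d$ vanishes exactly on bisimilar pairs. For
$\lambda=1$ it is the greatest state-metric of \cite{DD11}. For
$\lambda<1$ the map $F$ is a $\lambda$-contraction in the supremum norm, so
\begin{equation}\label{e:trunc}
d_j\le d\le d_j+\lambda^j.
\end{equation}
We assume $\lambda<1$, except in statements that explicitly allow
$\lambda\le1$. Constants may depend on $\lambda$ and $A$.

\section{Observing processes}\label{s:obs}
\subsection{Observation by tests}
A \emph{tester} holds handles on states, starting with one handle for each
process under test. In one \emph{press} it selects a handle, on $x$ say,
and an action $a$. A fresh sample $y$ is drawn from $P_a(x)$. If $y=\bot$
the tester is told of the refusal; otherwise it receives a new handle on
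$y$. The old handle remains usable, which models the copying facility of
\cite{LS91}. The tester sees only which presses are refused. It may be
adaptive and randomised, and its cost is its worst-case number of presses.

\begin{definition}
The following are the least costs of three tasks on $n$-state processes.
\begin{itemize}
\item $\Dist(n,\varepsilon)$: for every pair $s,t$ with
$d(s,t)\ge\varepsilon$, some tester designed for that pair, when run on
either process, names it correctly with probability at least $2/3$.
\item $\Est(n,\varepsilon)$: a single tester, run on any pair $s,t$,
returns a number within $\varepsilon$ of $d(s,t)$ with probability at least
$2/3$.
\item $\Learn(n,\varepsilon)$: a single tester, run on any $s$, returns an
explicit process $u$ with $d(s,u)\le\varepsilon$ with probability at least
$5/6$. The process $u$ may have more than $n$ states.
\end{itemize}
\end{definition}
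A tester can simulate a known process for free, and it can estimate a
distance by learning both processes. Hence
\begin{equation}\label{e:tasks}
\Dist(n,3\varepsilon)\le\Est(n,\varepsilon)\le2\,\Learn(n,\varepsilon/2).
\end{equation}

To handle adaptive testers we record their runs as trees. An
\emph{observation tree} is a finite, possibly empty, list
$T=((a_1,T_1),\dots,(a_m,T_m))$ in which each $T_i$ is an observation tree
or $\bot$. Its size is $|T|=\sum_i(1+|T_i|)$, where $|\bot|=0$. Let
$\pi_\bot$ be the indicator function of $\bot$, and for a tree $T$ put
\[
\pi_T(\bot)=0,\qquad
\pi_T(x)=\prod_{i=1}^mP_{a_i}(x)(\pi_{T_i})\quad(x\in S).
\]
We write $s\equiv_Nt$ if $\pi_T(s)=\pi_T(t)$ whenever $|T|\le N$.

\begin{lemma}\label{l:trees}
If $s\equiv_Nt$, then every tester of cost at most $N$ has the same output
distribution on $s$ and on $t$.
\end{lemma}
\begin{proof}
Fix the tester's random choices. A complete sequence of answers then
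determines the output, and also a tree $T$ with one edge per press. Summing
over the hidden states of the handles shows that this sequence has
probability $\pi_T(x)$ when the tester is run on $x$.
\end{proof}

\subsection{Observation by formulae}
We use one logic that contains, over reactive systems, both the
Hennessy--Milner logic and the mu-calculus of \cite{DD11}:
\[
\phi::=\top\mid\neg\phi\mid\phi\wedge\phi\mid
\dia a\textstyle\bigoplus_{i\in I}p_i\cdot\phi_i\mid
[a]\bigoplus_{i\in I}p_i\cdot\phi_i\mid X\mid\mu X.\phi\mid\nu X.\phi
\mid\phi\vee\phi.
\]
The set $I$ is finite, the $p_i$ are positive reals with sum $1$, and bound
variables occur positively. A state $x$ satisfies
$\dia a\bigoplus_ip_i\cdot\phi_i$ if $x\xrightarrow{a}\sum_ip_i\Delta_i$
for some distributions $\Delta_i$ supported on states that satisfy
$\phi_i$. The box formula also holds when $x$ refuses $a$. The other
clauses are standard. The \emph{length} of a formula counts each real
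number as one symbol.

For $0<p\le1$, let $\dia a_p\phi$ abbreviate
$\dia a(p\cdot\phi\oplus(1-p)\cdot\top)$, omitting the second summand if
$p=1$. It says that $a$ leads to $\phi$ with probability at least $p$.
\emph{Threshold formulae} are built from $\top,\neg,\wedge$ and the
operators $\dia a_p$.

\begin{lemma}\label{l:threshold}
There is a constant $c$ such that, if $N,H\le\tow(i)$, every closed formula
of length at most $N$ is equivalent on processes of height at most $H$ to a
threshold formula of length at most $\tow(i+c)$.
\end{lemma}
\begin{proof}
The truth of a formula at $x$ depends only on the values of its variables
at $x$ and its descendants. Consider the approximants of a fixed point.
Once they are stable on the proper descendants of $x$, their value at $x$
is updated by a fixed monotone map on $\{0,1\}$. Such a map is idempotent.
By induction, the approximants are stable from stage $h+1$ on states of
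height $h$. So each fixed point can be replaced by its approximant at stage
$H+1$. The resulting length $\ell$ is at most $(N+2)^{(H+2)^N}$.

Express boxes by diamonds. The max-flow min-cut theorem gives
\[
\dia a\bigoplus_{i\in I}p_i\cdot\phi_i\ \equiv
\bigwedge_{\emptyset\ne J\subseteq I}\dia a_{p(J)}\bigvee_{i\in J}\phi_i,
\qquad\text{where } p(J)=\sum_{i\in J}p_i.
\]
Applying this everywhere yields a threshold formula of length
$2^{O(\ell^2)}$.
\end{proof}

\section{Metric bounds}\label{s:metric}
We now show that the number of behaviours that differ at scale $\lambda^j$
is a tower of height $j\pm O(1)$.

\subsection{Packing}
A family $(\mu_\sigma)_\sigma$ of distributions over states is
\emph{$D$-separated}, for $D>0$, if states in the supports of different
members are at distance at least $D$. Suppose that the family is indexed by
$\F_q^2$, where $\F_q$ is the field with $q$ elements. For a polynomial $p$
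over $\F_q$, let $[p]$ be a new state with the single transition
\begin{equation}\label{e:poly}
[p]\longrightarrow\frac1q\sum_{z\in\F_q}\mu_{(z,p(z))}.
\end{equation}
A set of states is regarded as a family of point distributions.

\begin{lemma}\label{l:sep}
Let $\lambda\le1$. If the family is $D$-separated and $p\ne p'$ have degree
at most $g$, then $d([p],[p'])\ge\lambda(1-g/q)D$.
\end{lemma}
\begin{proof}
The supports of the $\mu_\sigma$ are disjoint, and the graphs of $p$ and
$p'$ share at most $g$ points. So any coupling of the two successor
distributions puts mass at most $g/q$ on pairs of states from the same
support.
\end{proof}

We define layers $X_j$ of $\tow(j)^4$ states, for $j\ge2$. The layer $X_2$
is a chain of $256$ states, each moving to the next with probability $1$,
and the last having no transition. Given $X_j$, let $b=\tow(j)$ and
$q=b^2$, and identify $X_j$ with $\F_q^2$. There are
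$q^b\ge16^b=\tow(j+1)^4$ polynomials of degree less than $b$. Let $X_{j+1}$
consist of the states $[p]$ for $16^b$ of them.

\begin{proposition}\label{p:pack}
Let $\lambda\le1$. The states of $X_j$ have height at most $j+256$ and
pairwise distance at least $\frac23\lambda^{j+256}$. Consequently, for each
$M\ge256$ some plain system with at most $3M$ states contains $M$ states at
pairwise distance at least $\frac23\lambda^{\log^*M+256}$.
\end{proposition}
\begin{proof}
Two chain states of heights $h<h'$ are at distance $\lambda^h$. Passing
from $X_j$ to $X_{j+1}$ adds at most one to the height. By
Lemma~\ref{l:sep}, it multiplies the separation by at least
$\lambda(1-1/\tow(j))$, and $\prod_{j\ge2}(1-1/\tow(j))>2/3$.

For the second claim take the least $j\ge2$ with $M\le|X_j|$, so that
$j\le\log^*M$. Keep $M$ states of $X_j$ and all lower layers. The lower
layers have fewer than $2M$ states in total.
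\end{proof}

\subsection{Covering}
\begin{proposition}\label{p:cover}
For every sufficiently large constant $c$ and every $j\ge0$, the following
holds with $t=\tow(j+c)$. All processes can be partitioned into
$N_j\le t^{1/3}$ classes of diameter at most $2\lambda^j$, each defined by
a threshold formula of length at most $2^t$.
\end{proposition}
\begin{proof}
Let $\eta_j=\lambda^j2^{-j-1}$ and $\rho_j=\lambda^j(2-2^{-j})$. At level
$0$ there is one class, of diameter at most $\rho_0=1$. At level $j+1$,
classify $x$ by its set of enabled actions and by the integers
$\lfloor P_a(x)(C)\,N_j/\eta_j\rfloor$, for enabled $a$ and classes $C$ of
level $j$. By Proposition~\ref{p:basic}(1), the new classes have diameter
at most $\lambda(\rho_j+\eta_j)=\rho_{j+1}$.

Take $c$ so large that, for all $j$, we have $A\le t^{1/3}$,
$1/\eta_j\le t^{1/3}$ and $t^{2/3}\log(2+t^{2/3})\le t/3$. By induction,
\[
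N_{j+1}\le(2+N_j/\eta_j)^{AN_j}\le2^{t/3}=\tow(j+1+c)^{1/3}.
\]
Each integer above is specified by at most two thresholds on the formula
for $C$. So the maximal length grows by a factor $O(AN_j)$ from level $j$
to level $j+1$. At level $j$ it is at most $O(t)^j$, which is at most $2^t$
for large $c$.
\end{proof}

\section{Logical and testing bounds}\label{s:logic}
In this section the number of states is unrestricted. Short formulae and
small tests impose few linear conditions on a distribution, while $X_j$
offers a very large number of distant points. This gives the lower bound.

\begin{theorem}\label{t:towerlow}
Let $\lambda\le1$. There is a constant $c$ such that for every $N\ge1$
there are plain processes $s,t$ of height at most $\log^*N+c$ with the
following properties:
\begin{enumerate}
\item $d(s,t)\ge\frac23\lambda^{\log^*N+c}$;
\item $s\equiv_Nt$;
\item $s$ and $t$ satisfy the same closed formulae of length at most $N$.
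\end{enumerate}
\end{theorem}
\begin{proof}
Let $j=\log^*N+c_1$, where $c_1$ is a large constant. Put $b=\tow(j)$,
$q=b^2$ and $K=\log b$. By Lemma~\ref{l:threshold}, we can choose $c_1$ so
that $N\le K$ and every closed formula of length at most $N$ is equivalent,
on processes of height at most $j+258$, to a threshold formula of length at
most $K$.

All transition probabilities in $X_2,\dots,X_{j+1}$ are multiples of $1/q$.
Rounding thresholds up to multiples of $1/q$ therefore preserves the
meaning of a formula on these layers. Hence threshold formulae of length at
most $K$ define at most $(Aq+4)^K$ subsets of $X_{j+1}$. A depth-first
encoding shows that there are at most $(2A+2)^{2K}$ observation trees of
size at most $K$.

Consider the indicator functions of these subsets and the functions $\pi_T$
of these trees, as vectors indexed by $X_{j+1}$. Their number is
$2^{O(\log^2b)}$, which is less than $|X_{j+1}|=16^b$ for large $c_1$. So
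some nonzero vector is orthogonal to all of them. Since the constant
function $1$ is among them, the positive and negative parts of that vector
have equal mass. Normalising the two parts gives distributions
$\Delta,\Theta$ with disjoint supports, under which each of our functions
has the same expectation.

Let $s\to\Delta$ and $t\to\Theta$ be the only transitions of two new
states. They have height at most $j+258$, and
$d(s,t)\ge\frac23\lambda^{j+258}$ by Proposition~\ref{p:pack}. For
$|T|\le K$, the products defining $\pi_T(s)$ and $\pi_T(t)$ agree factor by
factor. A threshold formula of length at most $K$ is a Boolean combination
of formulae $\dia a_p\phi$ with $\phi$ shorter. Each of these has the same
truth value at $s$ and $t$, for every real $p$.
\end{proof}

The rate in this theorem is exact.

\begin{theorem}\label{t:towerup}
There is a constant $C$ such that the following hold for every $N\ge1$.
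\begin{enumerate}
\item Any two processes at distance greater than $C\lambda^{\log^*N}$ are
separated by a threshold formula of length at most $N$.
\item There is a tester of cost at most $N$ which, run on any process $s$,
returns with probability at least $5/6$ an explicit process $u$ with
$d(s,u)\le C\lambda^{\log^*N}$.
\end{enumerate}
In particular, $N$ presses suffice to tell apart any two processes at
distance greater than $2C\lambda^{\log^*N}$.
\end{theorem}
\begin{proof}
Take a large $c$ as in the proof of Proposition~\ref{p:cover}, and let
$k=\log^*N-c-2$. If $k<1$, both claims are trivial for large $C$. Otherwise
put $t=\tow(k+c)$, so that $2^t\le N$. Two processes at distance greater
than $2\lambda^k$ lie in different classes of level $k$. This proves (1).

For (2) let $L=t^2$, and define a random explicit process $U_i(x)$
recursively. The process $U_0(x)$ has no transitions. To build
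$U_{i+1}(x)$, press each action $a$ on $x$ exactly $L$ times. If $a$ is
refused, add no $a$-transition. Otherwise, with successors
$y_1,\dots,y_L$, add an $a$-transition to the uniform distribution over
$U_i(y_1),\dots,U_i(y_L)$. The tester returns $U_k(s)$. Since
$3k\le\log t$, it makes at most $2(AL)^k\le2t^{3k}\le2^t$ presses.

Call a batch of $L$ presses accurate if the frequency of every class of
level $k$ is within $\lambda^k/N_k$ of its probability. We have
$\lambda^k/N_k\ge t^{-2/3}$. By Hoeffding's inequality, the probability
that some batch is inaccurate is at most
$4t^{3k+1}\exp(-2t^{2/3})\le1/6$. Suppose all batches are accurate, and let
$e_i$ be the largest value of $d(x,U_i(x))$ in the run.
Proposition~\ref{p:basic}(1) and the triangle inequality give
$e_{i+1}\le\lambda(e_i+3\lambda^k)$. As $e_0\le1$, we obtain
$e_k\le3\lambda^k/(1-\lambda)$.

To tell two processes apart, name the one that is closer to $U_k(s)$.
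\end{proof}

\section{Testing with few states}\label{s:test}
With $n$ states, counting trees as above defeats only testers of cost
$O(\log n)$. We now make the difficulty multiply from layer to layer. Each
state holds a secret, and each of its successors holds one share of that
secret. The share is in turn the secret of the next layer.

A family $(\mu_\sigma)_\sigma$ is \emph{$h$-hiding} if $\mu_\sigma(\pi_T)$
is independent of $\sigma$ for every observation tree $T$ with $|T|<h$.
Every family is $1$-hiding.

\begin{lemma}\label{l:share}
Let $\lambda\le1$, $r\ge1$ and $r+2\le q$. Suppose that a plain system
carries a $D$-separated, $h$-hiding family indexed by $\F_q^2$. After
adding $q^{r+2}$ states, we obtain a plain system with a family indexed by
$\F_q^2$ that is $\lambda(1-\frac{r+1}q)D$-separated and $(r+1)h$-hiding.
\end{lemma}
\begin{proof}
Add the states $[p]$ of (\ref{e:poly}) for all $p$ of degree at most $r+1$.
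For $\tau\in\F_q^2$, let $\nu_\tau$ be uniform over those $[p]$ whose
coefficients of degrees $r$ and $r+1$ are given by $\tau$. Separation
follows from Lemma~\ref{l:sep}.

Let $T=((a_1,T_1),\dots,(a_m,T_m))$ with $|T|<(r+1)h$. The $i$-th factor of
$\pi_T([p])$ does not depend on $p$ if $a_i$ is not the action of the
system, or if $T_i=\bot$. Otherwise it equals
\[
\frac1q\sum_{z\in\F_q}\psi_i(z,p(z)),\qquad
\text{where }\psi_i(\sigma)=\mu_\sigma(\pi_{T_i}).
\]
This too is independent of $p$ if $|T_i|<h$. At most $r$ factors remain,
say those with indices $1,\dots,r'$. So, for a number $\gamma$ independent
of $\tau$,
\[
\nu_\tau(\pi_T)=\gamma\,q^{-r'}\sum_{z_1,\dots,z_{r'}}\
\E_{[p]\sim\nu_\tau}\prod_{i=1}^{r'}\psi_i(z_i,p(z_i)).
\]
The $r$ lowest coefficients of $p$ are independent and uniform. By
interpolation, the values of $p$ at the distinct points among
$z_1,\dots,z_{r'}$ are independent and uniform, whatever $\tau$ is. Thus no
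summand depends on $\tau$.
\end{proof}

The new family has the same index set as the old one. The lemma can
therefore be iterated without making the layers larger.

\begin{theorem}\label{t:hide}
Let $\lambda\le1$. For all sufficiently large $n$ and all integers
$0\le\ell\le\sqrt n/2$, there are plain $n$-state processes $s,t$ with
\[
d(s,t)\ge\tfrac23\,\lambda^{\ell+\log^*n+257}
\Big(1-\frac1{\log n}\Big)^{\ell}
\qquad\text{and}\qquad
s\equiv_Nt\ \text{ for }N=\Big(\frac{\log n}{5\log\log n}\Big)^{\ell}.
\]
\end{theorem}
\begin{proof}
Let $r=\lfloor\log n/(5\log\log n)\rfloor$, and let $q$ be the power of two
with $\log^2n\le q<2\log^2n$. For large $n$ we have $(r+2)/q\le1/\log n$
and $q^{r+2}\le\sqrt n$. Start with $q^2$ separated states from
Proposition~\ref{p:pack}, and apply Lemma~\ref{l:share} $\ell$ times. The
final family is $(r+1)^\ell$-hiding. Let $s$ and $t$ move to two different
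members of it. Each reaches at most $3q^2+\ell\sqrt n+1\le n$ states, and
their distance is at least $\lambda$ times the separation of the family.
If $|T|\le N$, every immediate subtree of $T$ has size less than
$(r+1)^\ell$, so $\pi_T(s)=\pi_T(t)$.
\end{proof}

When the processes are unknown, a power of $n$ is needed as well.

\begin{proposition}\label{p:birthday}
If $\varepsilon<\frac14\lambda^{\log^*n+257}$, then
$\Est(n,\varepsilon)=\Omega(n^{1/4})$.
\end{proposition}
\begin{proof}
Let $n$ be large, let $q$ be the largest power of $4$ with $3q^2+1\le n$,
and put $r=\sqrt q/4$. Use (\ref{e:poly}) over $q^2$ separated states from
Proposition~\ref{p:pack}. Choose independently a uniform polynomial $p$ of
degree less than $r$ and a uniform monic polynomial $p'$ of degree $r$. The
pair $([p],[p])$ has distance $0$. By Lemma~\ref{l:sep}, the pair
$([p],[p'])$ has distance greater than $2\varepsilon$.

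Consider a tester of cost at most $r$. Draw independent uniform points
$z_1,\dots,z_r$ in advance, and use $z_i$ for the $i$-th successful press
on either initial handle. The points are distinct with probability at least
$1-r^2/(2q)=31/32$. Given distinct points, the polynomial value used at
each such press is uniform and independent of the past, for both random
pairs. So the probability of any set of outputs differs by at most $1/32$
between the two pairs. A correct estimator needs a difference of at least
$1/3$.
\end{proof}

\section{Algorithmic bounds}\label{s:algo}
The tester of Theorem~\ref{t:towerup} learns each successor from scratch,
and all to the same accuracy. We avoid both expenses. States that have been
learnt are kept in a dictionary, so later samples only need to be
recognised. Moreover, most samples are examined only coarsely.

\subsection{Recognising a state}
A \emph{dictionary} of depth $j$ and width $n$ is an explicit reactive
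system whose states form nonempty layers $D_0,\dots,D_j$, each of size at
most $n$. States of $D_0$ have no transitions, and transitions from $D_i$
lead into $D_{i-1}$. We write $d_j(x,D_j)=\min_{u\in D_j}d_j(x,u)$, and
$\|\cdot\|$ for the supremum norm.

We first turn a dictionary into a list of measurable features. For
$0\le i\le j$ we construct a map $\Phi_i$ from all processes to a cube
$[0,1]^{I_i}$ such that
\begin{equation}\label{e:iso}
\|\Phi_i(x)-\Phi_i(y)\|\le d_i(x,y),
\quad\text{with equality if }x,y\in D_i.
\end{equation}
Let $\Phi_0=0$, with one coordinate. Given $\Phi_{i-1}$, set
$\Phi_{i-1}(\bot)=\bot$. Equip $[0,1]^{I_{i-1}}\cup\{\bot\}$ with the
metric $\rho$ that equals $\lambda\|z-z'\|$ on the cube and puts $\bot$ at
distance $1$ from the cube. Let $I_i=D_i\times D_i\times\Act$. For
$(u,v,a)\in I_i$, choose a function $f$ on $D_{i-1}\cup\{\bot\}$ that
attains the maximum in Definition~\ref{d:kant} for the pseudometric
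$d_{i-1}^\lambda$ and the distributions $P_a(u),P_a(v)$. Define
\[
g_{u,v,a}(z)=\min\Big\{1,\ \min_{w\in D_{i-1}\cup\{\bot\}}
\big(f(w)+\rho(z,\Phi_{i-1}(w))\big)\Big\},
\qquad
\Phi_i(x)_{u,v,a}=P_a(x)\big(g_{u,v,a}\circ\Phi_{i-1}\big).
\]
The function $g_{u,v,a}$ is non-expansive for $\rho$. Hence
$g_{u,v,a}\circ\Phi_{i-1}$ is non-expansive for $d_{i-1}^\lambda$, which
gives the inequality in (\ref{e:iso}). By the equality at level $i-1$, this
composite agrees with $f$ on $D_{i-1}\cup\{\bot\}$. Maximising over $a$
gives the equality at level $i$.

Let $G_a(z)\in[0,1]^{I_i}$ have the entry $g_{u,v,a}(z)$ at each index
$(u,v,a)$, and $0$ at indices belonging to other actions. Then $G_a$ is
non-expansive and
$\Phi_i(x)=\sum_a\E_{y\sim P_a(x)}G_a(\Phi_{i-1}(y))$.
Algorithm~\ref{a:eval} estimates this vector by a telescoping sum. It uses
the constants $\kappa=2e\ln(3An^2)$ and $B=\lceil72\kappa A\rceil$.

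\begin{algorithm}[ht]
\caption{\textbf{Eval}$(i,r,x)$}\label{a:eval}
\emph{Input}: a level $i$, a precision $r\ge0$, and a handle $x$ or the
symbol $\bot$.\\
\emph{Output}: an estimate of $\Phi_i(x)$.
\begin{enumerate}
\item If $x=\bot$, return $\bot$. Otherwise, if $i=0$ or $r=0$, return the
zero vector.
\item For each $a\in\Act$ and $l=0,\dots,r+1$, average $B\,8^{r+1-l}$
independent samples of the following vector $V_{a,l}$. Press $a$ on $x$ to
obtain $y$, and let
\[
V_{a,l}=G_a\big(\textbf{Eval}(i-1,l,y)\big)
-G_a\big(\textbf{Eval}(i-1,l-1,y)\big).
\]
Both calls use the same $y$. The second term is omitted when $l=0$.
\item Add all the averages, clip each coordinate to $[0,1]$, and return the
result.
\end{enumerate}
\end{algorithm}

The analysis uses Nemirovski's inequality \cite{DGVW10}: if $W_1,\dots,W_m$
are independent, square-integrable random vectors of mean zero in
$\mathbb R^M$, with $M\ge3$, then
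\begin{equation}\label{e:nem}
\E\Big\|\sum_iW_i\Big\|^2\le(2e\ln M)\sum_i\E\|W_i\|^2.
\end{equation}
This is where each layer acquires its factor $\log n$.

\begin{lemma}\label{l:eval}
Let $\lambda\le1$. For every process $x$, the call
$\textbf{\upshape Eval}(i,r,x)$ makes at most $(96AB)^i16^r$ presses, and
its result $Y$ satisfies $\E\|Y-\Phi_i(x)\|^2\le4^{-r}$.
\end{lemma}
\begin{proof}
We use induction on $i$, for all $r$ at once. The cases $i=0$ and $r=0$ are
immediate. Clipping does not increase the error, so let $Y$ be the sum
before clipping.

The expectations telescope to
$\E Y=\sum_a\E\,G_a(\textbf{Eval}(i-1,r+1,y))$, where $y\sim P_a(x)$ in the
summand for $a$. Different actions occupy different coordinates. The
induction hypothesis therefore gives $\|\E Y-\Phi_i(x)\|\le2^{-r-1}$.

For $l\ge1$, both calls in $V_{a,l}$ estimate the same point
$\Phi_{i-1}(y)$. Thus
$(\E\|V_{a,l}\|^2)^{1/2}\le2^{-l}+2^{-l+1}=3\cdot2^{-l}$. This bound also
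holds for $l=0$. It follows that
$\E\|V_{a,l}-\E V_{a,l}\|^2\le36\cdot4^{-l}$. There are at most $An^2$
coordinates, so (\ref{e:nem}) yields
\[
\E\|Y-\E Y\|^2\le\kappa A\sum_{l=0}^{r+1}
\frac{36\cdot4^{-l}}{B\,8^{r+1-l}}
\le\frac{72\kappa A}{B}\,4^{-r-1}\le4^{-r-1}.
\]
The triangle inequality in $L^2$ gives the error bound.

One sample of $V_{a,l}$ costs at most $3(96AB)^{i-1}16^l$ presses. The
total is at most
\[
3AB\,(96AB)^{i-1}\sum_{l=0}^{r+1}8^{r+1-l}16^l\le(96AB)^i16^r.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:ident}
Let $\lambda\le1$ and $0<\delta\le1$. For every dictionary of depth $j$ and
width $n\ge2$ there is a tester \textbf{\upshape Identify} of cost at most
$256\,\delta^{-4}(C\log n)^j$, where $C$ is a constant, with the following
property. Run on any process $x$, it returns $u\in D_j$ with
\[
\E\,d_j(x,u)\le3\,d_j(x,D_j)+\delta.
\]
\end{proposition}
\begin{proof}
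Let $r=\lceil\log(2/\delta)\rceil$ and $Y=\textbf{Eval}(j,r,x)$. Return a
state $u\in D_j$ that minimises $\|Y-\Phi_j(u)\|$. If $v\in D_j$ is closest
to $x$ in $d_j$, then (\ref{e:iso}) gives
\[
d_j(u,v)=\|\Phi_j(u)-\Phi_j(v)\|\le2\|Y-\Phi_j(v)\|
\le2\|Y-\Phi_j(x)\|+2d_j(x,v).
\]
Add $d_j(x,v)$ and apply Lemma~\ref{l:eval}.
\end{proof}

\subsection{Learning a process}
Let $s$ be an unknown $n$-state process. Consider the walk from $s$ that
repeatedly presses a uniformly random action, staying in place after a
refusal. Let $\omega_i$ be its distribution after $i$ presses. For every
state $y$,
\begin{equation}\label{e:walk}
\sum_x\omega_i(x)\sum_aP_a(x)(y)\le A\,\omega_{i+1}(y).
\end{equation}
Algorithm~\ref{a:learn} builds a dictionary from the bottom up. The layer
$D_j$ is meant to describe most states drawn from $\omega_{k-j}$.

\begin{algorithm}[ht]
\caption{\textbf{Build}$(s,n,k,\varepsilon)$}\label{a:learn}
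Let $\delta=\varepsilon(44A)^{-k}$ and $L=\lceil n/\delta^2\rceil$. Let
$D_0$ consist of one state without transitions. For $j=1,\dots,k$:
\begin{enumerate}
\item Draw handles $x_1,\dots,x_L$ from $\omega_{k-j}$ by fresh independent
walks.
\item For each $i$, create an explicit state $u_i$ as follows. Press each
action $a$ on $x_i$ exactly $L$ times. If $a$ is enabled, run
\textbf{Identify} on each successor, with dictionary $D_0,\dots,D_{j-1}$
and accuracy $\delta$, and give $u_i$ an $a$-transition to the empirical
distribution of the answers.
\item If $j=k$, return $u_1$. Otherwise choose a set
$D_j\subseteq\{u_1,\dots,u_L\}$ of at most $n$ states for which
$\sum_id_j(u_i,D_j)$ is at most six times the least possible value.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{t:learn}
Let $\lambda\le1$, let $n\ge2$ and $k\ge1$ be integers, and let
$0<\varepsilon\le1$. On every $n$-state process $s$,
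Algorithm~\ref{a:learn} returns a $kn$-state process $u$ with
$\E\,d_k(s,u)\le\varepsilon$. It makes at most
$n^2\varepsilon^{-8}(C\log n)^k$ presses, where $C$ is a constant.
\end{theorem}
\begin{proof}
For round $j$ put
\[
f_j=\E\,d_j(x_i,u_i),\qquad
e_j=\E\sum_x\omega_{k-j}(x)\,d_j(x,D_j)\quad(j<k),
\]
and let $e_0=f_0=0$. By symmetry, $f_j$ does not depend on $i$.

Condition on $x_i$ and on the dictionary from the earlier rounds. The
states $x_i$ and $u_i$ enable the same actions. For an enabled $a$, compare
both $P_a(x_i)$ and $P_a(u_i)$ with the empirical distribution of the $L$
sampled successors. Propositions~\ref{p:basic} and~\ref{p:ident} give
\[
\E\,\widehat{d_{j-1}}\big(P_a(x_i),P_a(u_i)\big)
\le2\delta+3\sum_yP_a(x_i)(y)\,d_{j-1}(y,D_{j-1}).
\]
Bound the maximum over actions by their sum. Since $x_i$ is independent of
the dictionary, (\ref{e:walk}) yields
\begin{equation}\label{e:f}
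f_j\le2A\delta+3Ae_{j-1}.
\end{equation}

Next let $j<k$. At most $n$ distinct states occur among the $x_i$. For each
of them, select an occurrence $i$ that minimises $d_j(x_i,u_i)$, and let
$D^*$ consist of the selected $u_i$. Then
$d_j(u_i,D^*)\le2d_j(x_i,u_i)$ for every $i$. The set $D^*$ is one of the
candidates in step~3, so
\[
\sum_id_j(x_i,D_j)\le\sum_id_j(x_i,u_i)+6\sum_id_j(u_i,D^*)
\le13\sum_id_j(x_i,u_i).
\]
Now replace the empirical distribution of the $x_i$ by $\omega_{k-j}$. This
changes the mean of every $[0,1]$-valued function, including the random
function $d_j(\cdot,D_j)$, by at most the $\ell_1$-distance between the two
distributions. Proposition~\ref{p:basic}(2) therefore gives
$e_j\le13f_j+\delta$.

Together with (\ref{e:f}), this shows $f_j\le39Af_{j-1}+5A\delta$. Hence
$f_k\le(44A)^k\delta=\varepsilon$. In the last round $x_1=s$, which proves
the error bound. The output reaches at most $(k-1)n+2\le kn$ states.

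Each round makes at most $kL+AL^2$ direct presses and $AL^2$ calls of
\textbf{Identify}. We have $L\le2n/\delta^2$, and the powers of $44A$ and
of $k$ can be absorbed into $C^k$. This gives the cost.
\end{proof}

\begin{remark}
Step~3 makes no presses. We allow the factor six there because the metric
median problem has a polynomial-time $6$-approximation \cite{JV01}. The
other optimisation problems in the two algorithms are linear programs.
\end{remark}

\subsection{Matching the bounds}
\begin{theorem}\label{t:main}
Fix $\lambda<1$ and $\Act$, and write $k=\log_{1/\lambda}(1/\varepsilon)$.
There is a constant $c$ such that the following hold as $n\to\infty$,
provided that $\log^*n+c\le k\le\sqrt n/2$.
\begin{enumerate}
\item If $k/\log^*n\to\infty$, then
$\Dist(n,\varepsilon)=(\log n)^{(1+o(1))k}$.
\item Both $\Est(n,\varepsilon)$ and $\Learn(n,\varepsilon)$ are
$\big(n(\log n)^k\big)^{\Theta(1)}$.
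\item If $\varepsilon=n^{-\alpha}$ for a fixed $\alpha>0$, then all three
costs are $n^{(\alpha+o(1))\log_{1/\lambda}\log n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Let $j=\lceil k+\log_{1/\lambda}2\rceil$. By
(\ref{e:trunc}) we have $d\le d_j+\varepsilon/2$.

Suppose that $s,t$ are known and $d(s,t)\ge\varepsilon$. Unroll their
systems into a dictionary of depth $j$ and width $2n$ whose top layer
consists of copies of $s$ and $t$. Each copy has $d_j$-distance $0$ from
its original. Run \textbf{Identify} with $\delta=\varepsilon/6$. A wrong
answer has $d_j$-error at least $\varepsilon/2$, so by Markov's inequality
it has probability at most $1/3$.

To learn a process, apply Theorem~\ref{t:learn} with depth $j$ and accuracy
$\varepsilon/12$. With probability at least $5/6$ the $d_j$-error is at
most $\varepsilon/2$. Since $1/\varepsilon=2^{O(k)}$, $j=k+O(1)$ and
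$k\to\infty$, these two testers and (\ref{e:tasks}) give
\[
\Dist(n,\varepsilon)\le(\log n)^{(1+o(1))k},\qquad
\Est(n,\varepsilon),\ \Learn(n,\varepsilon)\le n^2(\log n)^{(1+o(1))k}.
\]

\emph{Lower bounds.} Take the largest integer $\ell$ for which the distance
bound in Theorem~\ref{t:hide} is at least $6\varepsilon$. For large $c$ we
have $0\le\ell\le k$ and $\ell\ge(1-o(1))(k-\log^*n)-O(1)$. By
Lemma~\ref{l:trees} and (\ref{e:tasks}), each of the three costs is at
least $\frac12(\log n)^{(1-o(1))\ell}$. This proves (1). It also proves
(3), where $k=\Theta(\log n)$ and so $n^2=(\log n)^{o(k)}$.

For (2), Proposition~\ref{p:birthday} and (\ref{e:tasks}) show that both
costs are $\Omega(n^{1/4})$ when $c$ is large. If $k\le2\log^*n$ this
suffices, because then $(\log n)^k=n^{o(1)}$. Otherwise both costs are also
at least $(\log n)^{k/3}$ for large $n$, and we take the geometric mean of
the two lower bounds.
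\end{proof}

\begin{remark}
The systems of \cite{DD11} may be nondeterministic, and our lower bounds
apply to them unchanged. Suppose that the number of transitions per state
is bounded by a constant, and that the tester can select the $i$-th
$a$-transition of a state. Treating the pairs $(a,i)$ as actions gives a
reactive system. Erasing the indices cannot increase distances, since the
Hausdorff distance used in \cite{DD11} is bounded by matching transitions
with equal indices. So the upper bounds on presses extend to this form of
access.
\end{remark}

\section{Conclusion}\label{s:concl}
Tests, formulae and the Kantorovich metric define the same equivalence, but
they measure differences on very different scales. For reactive processes
with a fixed alphabet and a fixed discount $\lambda<1$, we have shown the
following.
\begin{enumerate}
\item A test with $N$ presses, or a formula of length $N$, resolves
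distances down to $\Theta(\lambda^{\log^*N})$, and in the worst case no
further.
\item With $n$ states, each further step of depth multiplies the worst-case
cost of testing by about $\log n$, in the range of Theorem~\ref{t:main}. No
tester is polynomial in $n$ and $1/\varepsilon$, even if it knows both
processes.
\item In that range, learning an unknown process has the same worst-case
cost as estimating a distance, up to a polynomial.
\end{enumerate}
We have not determined the best power of $n$ in the costs of learning and
estimation, nor the costs at accuracies below $\lambda^{\sqrt n/2}$.

\begin{thebibliography}{99}
\small
\bibitem{BBL21} G.~Bacci, G.~Bacci, K.~G. Larsen, R.~Mardare, Q.~Tang, and
F.~van Breugel. Computing probabilistic bisimilarity distances for
probabilistic automata. \emph{Logical Methods in Computer Science}, 17(1),
2021.

\bibitem{BM84} G.~R. Blakley and C.~Meadows. Security of ramp schemes. In
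\emph{Proc.\ CRYPTO}, 1984.

\bibitem{BMOW05} F.~van Breugel, M.~Mislove, J.~Ouaknine, and J.~Worrell.
Domain theory, testing and simulation for labelled Markov processes.
\emph{Theoretical Computer Science}, 333, 2005.

\bibitem{BW05} F.~van Breugel and J.~Worrell. A behavioural pseudometric
for probabilistic transition systems. \emph{Theoretical Computer Science},
331, 2005.

\bibitem{CL24} M.~Catalano and H.~Lavenant. Hierarchical integral
probability metrics: a distance on random probability measures with low
sample complexity. In \emph{Proc.\ ICML}, 2024.

\bibitem{CBW12} D.~Chen, F.~van Breugel, and J.~Worrell. On the complexity
of computing probabilistic bisimilarity. In \emph{Proc.\ FoSSaCS}, 2012.

\bibitem{DHKP16} P.~Daca, T.~A. Henzinger, J.~K\v{r}et\'{\i}nsk\'y, and
T.~Petrov. Linear distances between Markov chains. In \emph{Proc.\ CONCUR},
2016.

\bibitem{DD11} Y.~Deng and W.~Du. Logical, metric, and algorithmic
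characterisations of probabilistic bisimulation. arXiv:1103.4577, 2011.

\bibitem{DGJP04} J.~Desharnais, V.~Gupta, R.~Jagadeesan, and P.~Panangaden.
Metrics for labelled Markov processes. \emph{Theoretical Computer Science},
318, 2004.

\bibitem{DLZ13} J.~Desharnais, F.~Laviolette, and S.~Zhioua. Testing
probabilistic equivalence through reinforcement learning.
\emph{Information and Computation}, 227, 2013.

\bibitem{DGVW10} L.~D\"umbgen, S.~van de Geer, M.~Veraar, and J.~Wellner.
Nemirovski's inequalities revisited. \emph{American Mathematical Monthly},
117(2), 2010.

\bibitem{FCPP06} N.~Ferns, P.~S. Castro, D.~Precup, and P.~Panangaden.
Methods for computing state similarity in Markov decision processes. In
\emph{Proc.\ UAI}, 2006.

\bibitem{FG10} S.~Figueira and D.~Gor\'{\i}n. On the size of shortest modal
descriptions. In \emph{Advances in Modal Logic}, 2010.

\bibitem{For26} J.~Forster, L.~Schr\"oder, P.~Wild, B.~K\"onig, and
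P.~Nora. Computing distinguishing formulae for threshold-based behavioural
distances. arXiv:2602.12084, 2026.

\bibitem{Gil08} M.~B. Giles. Multilevel Monte Carlo path simulation.
\emph{Operations Research}, 56(3), 2008.

\bibitem{JV01} K.~Jain and V.~V. Vazirani. Approximation algorithms for
metric facility location and $k$-median problems using the primal-dual
schema and Lagrangian relaxation. \emph{Journal of the ACM}, 48(2), 2001.

\bibitem{Klo12} B.~Kloeckner. A generalization of Hausdorff dimension
applied to Hilbert cubes and Wasserstein spaces. \emph{Journal of Topology
and Analysis}, 4(2), 2012.

\bibitem{LS91} K.~G. Larsen and A.~Skou. Bisimulation through probabilistic
testing. \emph{Information and Computation}, 94(1), 1991.

\bibitem{Sha79} A.~Shamir. How to share a secret. \emph{Communications of
the ACM}, 22(11), 1979.

\bibitem{SW23} Y.~Syed and G.~Wang. Optimal randomized multilevel Monte
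Carlo for repeatedly nested expectations. In \emph{Proc.\ ICML}, 2023.

\bibitem{TKV17} K.~Tian, W.~Kong, and G.~Valiant. Learning populations of
parameters. In \emph{Proc.\ NIPS}, 2017.

\bibitem{Tur25} R.~Turkenburg, H.~Beohar, F.~van Breugel, C.~Kupke, and
J.~Rot. Constructing witnesses for lower bounds on behavioural distances.
arXiv:2504.08639, 2025.

\bibitem{Ver17} A.~M. Vershik. The theory of filtrations of subalgebras,
standardness, and independence. \emph{Russian Mathematical Surveys}, 72(2),
2017.

\bibitem{WMS22} T.~Wi{\ss}mann, S.~Milius, and L.~Schr\"oder.
Quasilinear-time computation of generic modal witnesses for behavioural
inequivalence. \emph{Logical Methods in Computer Science}, 18(4), 2022.

\bibitem{Yat85} Y.~G. Yatracos. Rates of convergence of minimum distance
estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13(2),
1985.
\end{thebibliography}
\end{document}
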